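\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{\bf Theorem}
\newtheorem{prb}{\bf Problem}

\title{\LARGE \bf
A Short Proof for the Data-driven Estimation of\\
the Discrete-Time Algebraic Riccati Equation
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we simplify the proof of a theorem of Sugiura et al.\ on the discrete-time inverse linear quadratic regulator problem. The theorem concerns a linear equation built from noise-free transitions of an unknown linear system, some of which are generated by an unknown linear state feedback. It states that the algebraic Riccati equation (ARE) for this feedback implies the data equation, and that the two are equivalent if two data matrices have full row rank. We obtain both statements from one factorization, which is found by substituting the dynamics into the data equation. The proof needs no completion of squares, Bellman equation, or auxiliary lemma. The factorization also shows that both rank conditions are necessary for the equivalence if the feedback gain has full row rank and the symmetric unknowns are subject to no structural constraint.
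\end{abstract}

\section{INTRODUCTION}
The inverse linear quadratic regulator (ILQR) problem is to recover a quadratic cost for which a given linear feedback is optimal. Kalman \cite{Kalman} studied it for single-input systems. When the model and the gain are known, the algebraic Riccati equation (ARE) is linear in the cost weights and the value matrix, and Priess et al.\ \cite{Priess} used this fact to solve the problem through linear matrix inequalities.

Several authors have replaced the model in such equations by data. Van Waarde et al.\ \cite{Waarde} expressed the forward regulator problem through products of state and input data matrices. Tsuji et al.\ \cite{Tsuji} built Lyapunov equations from pairs of trajectories. For the discrete-time ILQR problem, Sugiura et al.\ \cite{Sugiura} formed one scalar equation from each pair of transitions in which at least one follows the feedback. They proved that the ARE implies these equations, and that the converse holds under two rank conditions. More recently, Nguyen and Dao \cite{Nguyen} gave a convex formulation of the inverse problem in which the gain is first estimated by least squares.

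We consider the theorem of \cite{Sugiura}, which appears there in two parts, as Theorems 1 and 2. The only earlier proofs known to us are those in \cite{Sugiura}. The main one starts from the residuals of the ARE, arranges them in a symmetric block matrix, and completes squares until the unknown model disappears. A second one, which covers only the first part, applies polarization and an input perturbation to the Bellman equation.

In the present paper, we start from the data equation and substitute the dynamics into it. The result is a product of the two data matrices with a matrix that vanishes exactly when the ARE holds, and both parts of the theorem follow at once. The earlier proofs are also elementary; our contribution is to remove their main computation. The statement, and the final step of cancelling data matrices of full rank, are due to \cite{Sugiura}. The form of the ARE that we meet is the classical pair of costate and stationarity equations \cite{Lewis}, which has been used in inverse optimal control before, for example, by Yu et al.\ \cite{Yu}.

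Section II states the problem. Section III gives the proof, compares it with the earlier ones, and examines the rank conditions. Section IV works through an example, and Section V contains the conclusions.

\section{PROBLEM FORMULATION}
Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and $K\in\mathbb R^{m\times n}$. We study the system
\begin{equation}
x(k+1)=Ax(k)+Bu(k),
\end{equation}
the controller $u(k)=-Kx(k)$, and the cost
\begin{equation}
J(u)=\sum_{k=0}^\infty\left[x(k)^\top Qx(k)+u(k)^\top Ru(k)\right].
\end{equation}
Throughout, the unknowns $P,Q\in\mathbb R^{n\times n}$ and $R\in\mathbb R^{m\times m}$ are symmetric. As in \cite{Sugiura}, the ARE means the pair of linear equations
\begin{subequations}
\label{ARE}
\begin{align}
A^\top PA-P+Q&=K^\top(R+B^\top PB)K,\label{AREa}\\
B^\top PA&=(R+B^\top PB)K.\label{AREb}
\end{align}
\end{subequations}
If $(A,B)$ is controllable and $Q,R>0$, the controller minimizes $J$ for every initial state exactly when (\ref{ARE}) holds for some $P>0$ \cite{Lewis}. This fact motivates the following problem, but our proofs do not use it.

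\begin{prb}[ARE estimation \cite{Sugiura}]
\it The matrices $A$, $B$, and $K$ are unknown. We observe $N_d$ triples $(x_i(0),u_i,x_i(1))$, of which the first $N'_d\le N_d$ follow the controller:
\begin{equation}
\label{data}
\begin{aligned}
x_i(1)&=Ax_i(0)+Bu_i&&(1\le i\le N_d),\\
u_i&=-Kx_i(0)&&(1\le i\le N'_d).
\end{aligned}
\end{equation}
From these triples, construct a linear equation in $(P,Q,R)$ whose solutions are exactly those of (\ref{ARE}).
\end{prb}

The triples need not lie on one trajectory. Controllability is assumed in \cite{Sugiura}, but it is not needed below.

\section{DATA-DRIVEN ESTIMATION OF ARE}
We collect the observations in the matrices
\begin{equation}
\begin{aligned}
X(k)&=[x_1(k)\;\cdots\;x_{N_d}(k)]\quad(k=0,1),\\
U&=[u_1\;\cdots\;u_{N_d}],\qquad
D=\begin{bmatrix}X(0)\\U\end{bmatrix},
\end{aligned}
\end{equation}
and write $X'(k)$ and $U'$ for the first $N'_d$ columns of $X(k)$ and $U$. The estimation proposed in \cite{Sugiura} is $F=0$, where
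\begin{equation}
\label{F}
\begin{split}
F={}&X'(1)^\top PX(1)+X'(0)^\top(Q-P)X(0)\\
&+U'^\top RU.
\end{split}
\end{equation}
The $(i,j)$ element of $F$ is the quantity $f_{i,j}$ of \cite{Sugiura}.

The next theorem contains Theorems 1 and 2 of \cite{Sugiura} in full.

\begin{thm}
\label{main}
\it In the setting of Problem 1, the ARE (\ref{ARE}) implies $F=0$. If $X'(0)$ and $D$ have full row rank, then $F=0$ is equivalent to the ARE (\ref{ARE}).
\end{thm}

\begin{proof}
By (\ref{data}), we have $X'(1)=(A-BK)X'(0)$, $U'=-KX'(0)$, and $X(1)=AX(0)+BU$. Substituting these into (\ref{F}) gives
\begin{equation}
\label{factor}
F=X'(0)^\top ED,\qquad E=[E_1\;\;E_2],
\end{equation}
where
\begin{align*}
E_1&=(A-BK)^\top PA-P+Q,\\
E_2&=(A-BK)^\top PB-K^\top R.
\end{align*}
The equation $E_2=0$ is the transpose of (\ref{AREb}). Given (\ref{AREb}), the right-hand side of (\ref{AREa}) is $K^\top B^\top PA$, so (\ref{AREa}) reads $E_1=0$. Thus the ARE is equivalent to $E=0$, which implies $F=0$. Conversely, under the rank conditions, $X'(0)^\top$ has a left inverse and $D$ has a right inverse, so $F=0$ implies $E=0$.
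\end{proof}

The theorem holds for each triple $(P,Q,R)$ separately. It therefore remains true when definiteness, or prior information such as a sparsity pattern, is imposed on the unknowns.

To compare the proofs, let $G_1$ and $G_2$ denote the left-hand side minus the right-hand side of (\ref{AREa}) and (\ref{AREb}), respectively. The proof in \cite{Sugiura} expands
\begin{equation}
\begin{bmatrix}x_i(0)\\u_i\end{bmatrix}^\top
\begin{bmatrix}G_1&G_2^\top\\G_2&0\end{bmatrix}
\begin{bmatrix}x_j(0)\\u_j\end{bmatrix}.
\end{equation}
It then completes one bilinear square in the successor states $Ax+Bu$ and another in the deviations $Kx+u$, and checks that the correction terms combine to give $f_{i,j}$. For the converse, it solves two coupled block equations for $G_1$ and $G_2$. Since $G_1=E_1+K^\top E_2^\top$ and $G_2=E_2^\top$, the two pairs of residuals carry the same information. However, $E_1$ and $E_2$ are simply the coefficients of $X(0)$ and $U$ that appear on substitution. Hence, no term has to be added and subtracted, and no coupled equations remain to be solved.

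The factorization (\ref{factor}) also explains why only one transition in each pair has to follow the controller. For $i\le N'_d$, put $\lambda_i(k)=Px_i(k)$. Then
\begin{equation}
E^\top x_i(0)=
\begin{bmatrix}
A^\top\lambda_i(1)+Qx_i(0)-\lambda_i(0)\\
B^\top\lambda_i(1)+Ru_i
\end{bmatrix}
\end{equation}
is the residual of the costate and stationarity equations \cite{Lewis} along transition $i$. The element $f_{i,j}$ is the inner product of this residual with the $j$th column of $D$. Transition $j$ thus serves only as a test direction, and its input can be arbitrary.

The following theorem, which is not needed for Theorem~\ref{main}, shows how far the rank conditions are necessary when the unknowns have no prescribed structure.

\begin{thm}
\label{sharp}
\it In the setting of Problem 1, suppose that
\begin{enumerate}
\item[(a)] $X'(0)$ does not have full row rank, or
\item[(b)] $K$ has full row rank and $D$ does not.
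\end{enumerate}
Then some symmetric triple $(P,Q,R)$ satisfies $F=0$ but not the ARE (\ref{ARE}). If the ARE has a solution with $P,Q,R>0$, this triple can also be chosen positive definite.
\end{thm}

\begin{proof}
By the proof of Theorem~\ref{main}, we need a triple with $E\ne0$ and $X'(0)^\top ED=0$.

In case (a), take $a\ne0$ with $a^\top X'(0)=0$, and set $(P,Q,R)=(0,aa^\top,0)$. Then $E=[aa^\top\;\;0]\ne0$ and $X'(0)^\top E=0$.

In case (b), we may assume by (a) that $X'(0)$ has full row rank. Take $[a^\top\;w^\top]\ne0$ with $[a^\top\;w^\top]D=0$. The first $N'_d$ columns give $(a^\top-w^\top K)X'(0)=0$, so $a=K^\top w$. Hence $w\ne0$, and $a\ne0$ because $K$ has full row rank. For $(P,Q,R)=(0,-aa^\top,ww^\top)$, we obtain $E=-a[a^\top\;w^\top]\ne0$ and $ED=0$.

Finally, $E$ is linear in $(P,Q,R)$. Adding a sufficiently large multiple of a positive definite solution of the ARE therefore leaves $E$ unchanged and makes all three matrices positive definite.
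\end{proof}

The assumption on $K$ in (b) cannot simply be dropped. If $A=K=0$ and $B=I$, then $E=[Q-P\;\;0]$, and full row rank of $X'(0)$ alone gives the equivalence. Theorem~\ref{sharp} also does not conflict with the data savings reported in \cite{Sugiura}, which rely on sparsity of $Q$ and $R$.

\section{NUMERICAL EXAMPLE}
We illustrate the results with an exact scalar calculation. Let $A=B=1$ and $K=1/2$. We take the controlled transition $(x_1(0),u_1,x_1(1))=(2,-1,1)$ and the uncontrolled transition $(x_2(0),u_2,x_2(1))=(0,1,1)$. Then (\ref{F}) and (\ref{factor}) give
\begin{align*}
F&=\begin{bmatrix}4Q+R-3P&P-R\end{bmatrix}\\
&=2\begin{bmatrix}Q-\frac P2&\frac{P-R}{2}\end{bmatrix}
\begin{bmatrix}2&0\\-1&1\end{bmatrix}.
\end{align*}
Both rank conditions hold. The solutions of $F=0$ are the multiples of $(P,Q,R)=(2,1,2)$, and these are exactly the solutions of (\ref{ARE}). If the second transition is discarded, $D$ loses full row rank. The positive triple $(3,2,1)$ then satisfies $F=0$ but violates (\ref{AREb}), in agreement with Theorem~\ref{sharp}.

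\section{CONCLUSIONS}
We proved the ARE estimation theorem of Sugiura et al.\ by a single substitution. For noise-free data, the matrix of the estimated equation factors as $X'(0)^\top ED$, where $E=0$ is equivalent to the ARE. Hence, the ARE always implies the estimated equation, and the converse holds when $X'(0)$ and $D$ have full row rank. For a gain of full row rank and unstructured symmetric unknowns, these two conditions are also necessary for the converse.

\begin{thebibliography}{9}
\bibitem{Kalman}
R.E. Kalman, ``When is a linear control system optimal?'', {\it Journal of Basic Engineering}, vol. 86, no. 1, pp. 51--60, 1964.

\bibitem{Priess}
M.C. Priess, R. Conway, J. Choi, J.M. Popovich, and C. Radcliffe, ``Solutions to the inverse LQR problem with application to biological systems analysis'', {\it IEEE Transactions on Control Systems Technology}, vol. 23, no. 2, pp. 770--777, 2015.

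\bibitem{Waarde}
H.J. van Waarde, J. Eising, H.L. Trentelman, and M.K. Camlibel, ``Data informativity: A new perspective on data-driven analysis and control'', {\it IEEE Transactions on Automatic Control}, vol. 65, no. 11, pp. 4753--4768, 2020.

\bibitem{Tsuji}
K. Tsuji, S. Azuma, I. Banno, R. Ariizumi, T. Asai, and J. Imura, ``A small-data solution to data-driven Lyapunov equations: Data reduction from $O(n^2)$ to $O(n)$'', {\it IEICE Transactions on Fundamentals}, vol. E107-A, no. 5, 2024.

\bibitem{Sugiura}
S. Sugiura, R. Ariizumi, M. Tanemura, T. Asai, and S. Azuma, ``Data-driven estimation of the algebraic Riccati equation for the discrete-time inverse linear quadratic regulator problem'', arXiv:2402.06180, 2024.

\bibitem{Nguyen}
D.C. Nguyen and P.N. Dao, ``Data-driven inverse reinforcement learning of linear systems with model uncertainty: A convex optimization view'', arXiv:2605.09164, 2026.

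\bibitem{Lewis}
F.L. Lewis, D. Vrabie, and V.L. Syrmos, {\it Optimal Control}, 3rd ed., Wiley, 2012.

\bibitem{Yu}
C. Yu, Y. Li, H. Fang, and J. Chen, ``System identification approach for inverse optimal control of finite-horizon linear quadratic regulators'', {\it Automatica}, vol. 129, 2021.
\end{thebibliography}
\end{document}
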